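# ASYMPTOTIC NORMALITY FOR DECONVOLVING KERNEL DENSITY ESTIMATORS AFTER BANDWIDTH SELECTION

Claude

*Autonomous unpublished manuscript*

ABSTRACT

The studentized deconvolving kernel estimator is asymptotically normal about its mean when the bandwidth $h$ is nonrandom. We ask what happens when the data choose $h$. Measure $h$ on the scale $\log(1/h)$ for ordinary smooth errors, and on the scale $h^{-\min(\beta,1)}$ for supersmooth errors of order $\beta$. Let the data select a point in an interval of length $R_n$, and move that point by an independent uniform amount of size at most $L_n\ge0$. For band-limited kernels, the usual ranges of bandwidths, and regularity conditions on the model, normality holds for every selection rule if and only if $\log(1+R_n)=o(1+L_n)$. In the supersmooth case, a selected bandwidth that is asymptotically equivalent to a nonrandom one can produce any limit law, yet a relatively negligible perturbation repairs all rules at once.

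We also find the limit law at the largest local minimizer of the cross-validation criterion, for $\beta>1$, a kernel of finite order and a smooth density. It is a bounded mixture of arcsine laws with no free parameter. Where the leading bias term is nonzero, the nominal 95% interval covers the density with probability tending to $1/e$.

KEY WORDS: Arcsine law, asymptotic normality, cross-validation, deconvolution, inference after selection, random bandwidth.

Abbreviated title: Deconvolution after bandwidth selection

AMS subject classification: Primary 62G07; secondary 60F05, 62G20.

## 1. INTRODUCTION

Let $Y_1,\dots,Y_n$ be independent copies of

$$Y=X+\varepsilon, \tag{1.1}$$

where $X$ has an unknown density $f_X$, and the error $\varepsilon$ is independent of $X$ with known characteristic function $\phi_\varepsilon$. The deconvolving kernel estimator of $f_X^{(l)}(x)$ (Carroll and Hall (1988), Stefanski and Carroll (1990)) is

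$$\hat f_h^{(l)}(x)=\frac1n\sum_{j=1}^nZ_j(h),\qquad Z_j(h)=\frac1{2\pi}\int(-it)^le^{it(Y_j-x)}\frac{\phi_K(th)}{\phi_\varepsilon(t)}\,dt. \tag{1.2}$$

Write $f_h^{(l)}(x)$ for its mean at a nonrandom $h$, and put

$$S_n(h)=\sqrt n\,\frac{\hat f_h^{(l)}(x)-f_h^{(l)}(x)}{s_n(h)},\qquad s_n^2(h)=\frac1n\sum_{j=1}^nZ_j(h)^2. \tag{1.3}$$

Fan (1991) proved that $S_n(h_n)$ tends to $N(0,1)$ for nonrandom $h_n$, with both ordinary smooth and supersmooth errors. His Remark 3 warns that in the supersmooth case the estimator reacts strongly to the constant in the bandwidth. In practice that constant is chosen from the sample. Does the limit theorem survive this choice? If not, can it be recovered without knowing how the choice was made?

Fan's theorem was refined by Fan and Liu (1997) and van Es and Uh (2004, 2005), and van Es and Gugushvili (2008a) found a Rayleigh limit for the supremum distance. These results use nonrandom bandwidths. Selection rules for (1.2) were studied, for their accuracy in estimation, by Stefanski and Carroll (1990), Hesse (1999), and Delaigle and Gijbels (2004). Unbiased risk estimation is known to be unstable in inverse problems (Cavalier and Golubev (2006)). We know of no limit law for (1.3) at a selected bandwidth under supersmooth errors.

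Without measurement error, the condition $\hat h/h_n\to1$ preserves normality (Krieger and Pickands (1981), Abramson (1982)), in the spirit of Anscombe (1952). Armstrong and Kolesár (2018) allow arbitrary selection by enlarging the critical value, using a Gaussian process that is stationary in $\log h$.

We keep the normal critical value and perturb the selected bandwidth instead. Theorems 2.1 and 2.2 determine exactly how large the perturbation must be, and when none is needed. Randomization is a familiar device in selective inference (Tian and Taylor (2018)), where noise is added before the selection. Here it is added afterwards, so the rule can be arbitrary. The mechanism resembles the central limit theorem of Salem and Zygmund (1954) for a random trigonometric sum as a function of its argument. The logarithmic threshold is of the type found by Erdős and Rényi (1970).

Theorem 2.3 shows that normality already fails for a standard rule, namely cross-validation with normal errors. Section 2 states the results and Section 3 proves them.

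## 2. ASYMPTOTIC NORMALITY AFTER SELECTION

The point $x$, the integer $l\ge0$ and the laws of $X$ and $\varepsilon$ are fixed. We assume the following throughout.

**Assumption K:** $\phi_K$ is even and vanishes outside $(-1,1)$, and $\phi_K(0)=1$. On $[0,1]$ it is nonincreasing and continuously differentiable, and $-\phi_K'(1-s)\sim\kappa_1\alpha s^{\alpha-1}$ as $s\downarrow0$, for some $\kappa_1>0$ and $\alpha\ge1$.

The customary choice $\phi_K(t)=(1-t^2)_+^3$ qualifies.

In each case below we specify a decreasing scale $u(h)$. Given nonrandom $u_n$ and $R_n,L_n\ge0$, put

$$J_n=[u_n,u_n+R_n],\qquad I_n=[u_n-L_n,u_n+R_n],\qquad H_n=\{h:u(h)\in I_n\}.$$

A *selector* is a sequence of statistics $\hat h$ with $P(u(\hat h)\in J_n)\to1$. Its perturbation $h^*$ is defined by

$$u(h^*)=u(\hat h)-L_nV, \tag{2.1}$$

where $V$ is uniform on $[0,1]$ and independent of everything else. Thus $h^*\ge\hat h$, with equality if $L_n=0$. We compare the property

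$$S_n(h^*)\xrightarrow{L}N(0,1)\quad\text{for every selector} \tag{2.2}$$

with the condition

$$\frac{\log(1+R_n)}{1+L_n}\longrightarrow0. \tag{2.3}$$

Both cases rest on the next lemma, in which $S_n$ is regarded as a function of $u$.

**Lemma 2.1:** Suppose that, on an extension of the probability space, there are centered Gaussian processes $G_n$ on $I_n$ with continuous paths such that

$$\Delta_n=\sup_{u\in I_n}\frac{|S_n(u)-G_n(u)|}{1+|G_n(u)|}\xrightarrow{P}0. \tag{2.4}$$

Let $r_n$ be the covariance function of $G_n$, and assume that

i) $|r_n(u,v)|\le Ce^{-c|u-v|}$ for constants $C,c>0$;

ii) $\sup_{u,v\in I_n}|r_n(u,v)-r(u-v)|\to0$, where $r$ is a continuous integrable correlation function with $\int r>0$;

iii) the oscillation of $G_n$ over any nonrandom subintervals of $I_n$ whose lengths tend to $0$ is $o_P(1)$.

Then (2.2) is equivalent to (2.3).

**Case I (ordinary smooth case):** Here $u(h)=\log(1/h)$.

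**Assumption A:**

i) $\phi_\varepsilon$ is continuously differentiable and has no zeros. For some $\beta>0$, $t^\beta\phi_\varepsilon(t)\to c_\varepsilon\ne0$ and $t^{\beta+1}\phi_\varepsilon'(t)=O(1)$ as $t\to+\infty$.

ii) The density $f_Y$ of $Y$ is bounded and continuous, and $f_Y(x)>0$.

**Theorem 2.1:** Under Assumptions K and A, if $\sup H_n\to0$ and $n\inf H_n/(\log n)^2\to\infty$, then (2.2) holds if and only if (2.3) does.

**Remark 1:** With $L_n=0$ the condition is $R_n\to0$, which is the classical requirement $\hat h/h_n\to1$. A perturbation with $h^*/\hat h\to1$ has $L_n\to0$, so it gains nothing. Both conclusions fail for supersmooth errors.

**Case II (supersmooth case):** Here $u(h)=h^{-b}$, where $b=\min(\beta,1)$.

**Assumption B:**

i) $\phi_\varepsilon$ has no zeros, and $\phi_\varepsilon(t)\sim c_\varepsilon t^{\beta_0}\exp(-t^\beta/\gamma)$ as $t\to+\infty$, with $\beta,\gamma>0$, $\beta_0$ real and $c_\varepsilon\neq0$.

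ii) $E|Y|^\delta<\infty$ for some $\delta\in(0,2]$, and $f_Y(x)>0$.

Condition i) has the form used by van Es and Uh (2005), but allows every $\beta>0$. It covers all symmetric stable errors, including the normal and the Cauchy. It implies that $f_Y$ is bounded and continuous.

Let $\hat\phi_n$ be the empirical characteristic function, and set $\xi_n=\sqrt n(\hat\phi_n-\phi_Y)$. Let $\zeta$ be the centered stationary complex Gaussian process with

$$E\zeta(t)\overline{\zeta(s)}=\phi_Y(t-s),\qquad E\zeta(t)\zeta(s)=0.$$

By the moment condition, $\zeta$ has a continuous version, which we use. The next lemma is a high-frequency relative of the approximations of Csörgő (1981).

**Lemma 2.2:** Under Assumption B, let $0<d_1<d_2$. There is $c>0$ such that, for each $n$, a copy of $\zeta$ can be constructed jointly with the sample so that

$$\int_{d_1(\log n)^{1/\beta}}^{d_2(\log n)^{1/\beta}}|\xi_n(t)-\zeta(t)|^2dt=O_P(n^{-c}).$$

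**Theorem 2.2:** Under Assumptions K and B, suppose that $(\log n)^{1/\beta}H_n$ stays in a compact subset of $(0,\infty)$. Then (2.2) holds if and only if (2.3) does.

The next three corollaries assume K and B. The first says how much dependence on the data Fan's theorem tolerates.

**Corollary 2.1:** Let $h_n\sim d(\log n)^{-1/\beta}$ with $d>0$, and let $0\le\vartheta_n\to0$. Then $S_n(\hat h)\xrightarrow{L}N(0,1)$ for all statistics with $|\hat h/h_n-1|\le\vartheta_n$ if and only if

$$\vartheta_n(\log n)^{b/\beta}\to0.$$

If this product tends to infinity, then every probability law on the line is the limit law of $S_n(\hat h)$ for some such $\hat h$.

The second lets the data choose the constant in the bandwidth.

**Corollary 2.2:** Let $0<d_1<d_2$ and $L_n=o((\log n)^{b/\beta})$. Consider all statistics with $d_1\le\hat h(\log n)^{1/\beta}\le d_2$. For each of them $h^*/\hat h\to1$. Moreover, $S_n(h^*)\xrightarrow{L}N(0,1)$ for all of them if and only if

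$$L_n/\log\log n\to\infty.$$

The third treats the bandwidths of Fan's Corollary 2.2, for which the bias is negligible.

**Corollary 2.3:** In Theorem 2.2, suppose that $f_X^{(l)}(x)$ exists and that $\sup H_n\le(a\frac\gamma2\log n)^{-1/\beta}$ for some $a>1$. Then the theorem remains true with $f_X^{(l)}(x)$ in place of $f_h^{(l)}(x)$ in (1.3). When (2.3) fails, normality is violated by a rule that does not depend on $f_X$.

**Remark 2:** For normal errors one may take $1/h^*=1/\hat h-V(\log\log n)^2$. When $L_n\to\infty$, the normality is supplied by $V$: for a typical sample, the values of $S_n$ over *every* window of length $L_n$ in $I_n$ have a nearly normal distribution. The perturbation does not remove bias. Outside Corollary 2.3, the target is the smoothed quantity $f_{h^*}^{(l)}(x)$, and the rules constructed to prove necessity may depend on $f_X$.

We now turn to cross-validation, with $l=0$. The criterion of Stefanski and Carroll (1990) is

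$$CV(h)=\int\hat f_h^2-\frac1{\pi n(n-1)}\sum_{j\ne j'}\int e^{it(Y_j-Y_{j'})}\frac{\phi_K(th)}{|\phi_\varepsilon(t)|^2}\,dt.$$

Such criteria often have several local minima (Hall and Marron (1991)), and a common safeguard is to take the largest minimizer. Let $\hat h_{CV}$ be the supremum of the local minimizers of $CV$ on $(0,\infty)$. The proof below shows that it is well defined with probability tending to one.

**Assumption C:** For some even $m\ge2$ and $\kappa_0>0$, $-\phi_K'(t)\sim\kappa_0mt^{m-1}$ as $t\downarrow0$. The function $t^m\phi_X(t)$ is integrable and square integrable.

Put

$$T_n=\left(\tfrac\gamma2\log n\right)^{1/\beta},\qquad\tau=\inf\{s\ge0:|\zeta(s)|\le1\},\qquad\mathcal E=|\zeta(0)|^2.$$

Then $\mathcal E$ is standard exponential, and $\{\tau>0\}=\{\mathcal E>1\}$ has probability $1/e$.

**Theorem 2.3:** Under Assumptions K, B and C, with $\beta>1$ and $l=0$,

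$$\left(\hat h_{CV}^{-1}-T_n,\ S_n(\hat h_{CV})\right)\xrightarrow{L}\left(\tau,\ \sqrt{2\min(\mathcal E,1)}\,\cos\Theta\right), \tag{2.5}$$

where $\Theta$ is uniform on $[0,2\pi]$ and independent of $(\tau,\mathcal E)$.

**Corollary 2.4:** Suppose in addition that $f_X^{(m)}(x)\ne0$. For $z>0$, let $\mathcal I_n$ be the interval $\hat f_h(x)\pm zs_n(h)/\sqrt n$ at $h=\hat h_{CV}$. Then

$$P(f_X(x)\in\mathcal I_n)\longrightarrow\frac2{\pi e}\arcsin\min\left(1,\frac z{\sqrt2}\right).$$

For every $M$, the probability that $\mathcal I_n$ covers $f_X(x)$ and has length at most $M$ tends to $0$.

**Remark 3:** The variable $\sqrt{2\mathcal E}\cos\Theta$ is standard normal. Thus cross-validation keeps the random phase of the normal limit and truncates its amplitude. The limiting coverage is $1/e$ for all $z\ge\sqrt2$, hence at every nominal level of 85% or more.

Since $\hat h_{CV}^{-1}-T_n=O_P(1)$, Theorem 2.2 applies with $J_n$ centered at $T_n$ and $R_n=L_n$. So any perturbation with $L_n\to\infty$ and $L_n=o(T_n)$ restores the normal limit of $S_n$.

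Theorem 2.3 does not cover $\beta\le1$ or the sinc kernel. We also make no claim about moderate samples, for which supersmooth asymptotics can be inaccurate (van Es and Gugushvili (2008b)).

## 3. PROOFS

We replace $X$ by $X-x$, and so assume $x=0$. This changes neither $CV$ nor the law of $|\zeta|$. Write $T=1/h$ and $k=\phi_K$. The positive constants $c$ and $C$ may change from line to line.

**Proof of Lemma 2.1:**

We use two standard Gaussian inequalities (see Ledoux and Talagrand (1991)).

*Concentration.* Let $G$ be a centered Gaussian element of a Hilbert space whose covariance operator has norm at most $\lambda$. If $F$ is $a$-Lipschitz, then $P(|F(G)-EF(G)|>y)\le2\exp(-y^2/(2\lambda a^2))$.

*Sudakov's inequality.* If $N$ centered jointly Gaussian variables are at mutual $L^2$ distance at least $a$, then their maximum has mean at least $ca\sqrt{\log N}$.

By i) and Schur's test, the covariance operator of $G_n$ on $L^2$ of any interval has norm at most $C$. Passing to subsequences, we may assume that $L=L_n$ has a limit in $[0,\infty]$. We may also assume that $\hat u=u(\hat h)$ always lies in $J_n$.

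*Sufficiency.* Suppose first that $L$ is bounded. Then (2.3) gives $R_n\to0$. Conditioning on $V$ and using iii), we get

$$G_n(\hat u-LV)-G_n(u_n-LV)\xrightarrow{P}0.$$

Given $V$, the second term is centered normal with variance tending to $1$. Now (2.4) gives (2.2).

Next let $L\to\infty$. Take a $1$-Lipschitz function $\chi$ with compact support and $|\chi|\le1$, and put

$$M_n(u)=\frac1L\int_{u-L}^u\chi(G_n(v))\,dv,\qquad u\in J_n.$$

This is an $L^{-1/2}$-Lipschitz function of $G_n\in L^2[u-L,u]$. By ii), its mean tends to $\bar\chi=E\chi(N(0,1))$ uniformly in $u$. It is also $(2/L)$-Lipschitz in $u$. Concentration on a grid of unit mesh therefore gives, for fixed $y>0$ and large $n$,

$$P\Big(\sup_{J_n}|M_n-\bar\chi|>2y\Big)\le2(R_n+1)e^{-cLy^2}.$$

The right side tends to $0$ by (2.3). Since $\chi$ has compact support, (2.4) gives $\sup_{I_n}|\chi(S_n)-\chi(G_n)|\xrightarrow{P}0$. Hence $E\chi(S_n(\hat u-LV))\to\bar\chi$ for every selector, which is (2.2).

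*Necessity.* Suppose that $\log(1+R_n)\ge\eta(1+L)$ along a subsequence, with $\eta>0$. For a function $F$ on $I_n$, write $\overline F(u)=\int_0^1F(u-Ls)\,ds$. We find finite sets $U_n\subset J_n$ such that, for large $n$,

$$E\max_{U_n}\overline{G_n}\ge c,\qquad E\max_{U_n}\overline{G_n^2}\le C. \tag{3.1}$$

If $L\to L_\infty<\infty$, take $U_n=\{u_n,u_n+\eta\}$, which is possible because $R_n\ge\eta$. Let $\hat r$ be the spectral density of $r$. The variance of the difference of the two averages tends to

$$\int|1-e^{i\eta y}|^2\,\Big|\int_0^1e^{iyL_\infty s}ds\Big|^2\,\hat r(y)\,dy.$$

This is positive, since the first two factors have only countably many zeros. The first bound in (3.1) follows, and the second is immediate.

If $L\to\infty$, take $N=\lfloor e^{\eta L/2}\rfloor$ points spaced $2L$ apart. They fit in $J_n$ for large $n$. By i) and ii), $L\operatorname{var}\overline{G_n}(u)\to\int r>0$ uniformly in $u$, while the covariances at distinct points are $O(e^{-cL})$. Sudakov's inequality gives

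$$E\max_{U_n}\overline{G_n}\ge c\sqrt{(\log N)/L}\ge c.$$

The variable $(\overline{G_n^2}(u))^{1/2}$ has bounded mean and is an $L^{-1/2}$-Lipschitz function of $G_n$. Concentration and a union bound give $E\max_{U_n}\overline{G_n^2}\le C(1+(\log N)/L)\le C$. This proves (3.1).

Now let $\hat u$ maximize $\overline{S_n}$ over $U_n$. This is a function of the sample. By (2.4) and (3.1), $\max_{U_n}|\overline{S_n}-\overline{G_n}|\xrightarrow{P}0$. Hence $\max_{U_n}\overline{G_n}-\overline{G_n}(\hat u)$ tends to $0$ in probability. It is bounded in $L^2$, so it also tends to $0$ in mean. Thus

$$\liminf EG_n(\hat u-LV)>0,\qquad EG_n(\hat u-LV)^2\le C.$$

By uniform integrability, $G_n(\hat u-LV)$ cannot tend to $N(0,1)$. By (2.4), neither can $S_n(h^*)$. ∎

**Proof of Theorem 2.1:**

We check the hypotheses of Lemma 2.1. We have $Z_j(h)=T^{1+l+\beta}g_T(TY_j)$, where

$$g_T(y)=\frac1{2\pi}\int e^{isy}\mu_T(s)\,ds,\qquad\mu_T(s)=\frac{(-is)^lk(s)}{T^\beta\phi_\varepsilon(Ts)}.$$

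By Assumption A, the $\mu_T$ are uniformly bounded for $T\ge1$. For $s>0$ they converge to $(-i)^ls^{l+\beta}k(s)/c_\varepsilon$. So $g_T$ converges in $L^2$ to a function $g\ne0$.

Moreover, $|\mu_T'(s)|\le C(1+|s|^{\beta-1})$ on $[-1,1]$. Hence the derivatives of $\mu_T(s)$ and $s\mu_T(s)$ are bounded in $L^p$ for some $p\in(1,2]$. The Hausdorff–Young and Hölder inequalities give

$$\|g_T\|_1+\|g_T'\|_1+\sup_y(1+|y|)|g_T(y)|\le C. \tag{3.2}$$

Put $\psi_T(y)=\sqrt T\,g_T(Ty)/\sigma$, where $\sigma^2=f_Y(0)\|g\|_2^2$. Let $F_n$ be the empirical distribution function, and let $e_n=\sqrt n(F_n-F_Y)$. Then

$$S_n(h)=\int\psi_T\,de_n\Big/\Big(\int\psi_T^2\,dF_n\Big)^{1/2}.$$

By Komlós, Major and Tusnády (1975), there are Brownian bridges $W_n$ with $\|e_n-W_n\circ F_Y\|_\infty=O_P(n^{-1/2}\log n)$. Let $G_n(u)=\int\psi_T\,d(W_n\circ F_Y)$ with $T=e^u$. By integration by parts and (3.2), the numerator of $S_n$ differs from $G_n$ by $O_P(\sqrt{T/n}\,\log n)=o_P(1)$, uniformly on $I_n$.

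The same coupling and Lévy's modulus of continuity give, uniformly in $y$,

$$|e_n(y)-e_n(0)|\le O_P(1)\left(\sqrt{|y|\log n}+n^{-1/2}\log n\right).$$

Integrating against $(\psi_T^2)'$, which has integral zero, and using (3.2), we obtain uniformly

$$\int\psi_T^2\,d(F_n-F_Y)=O_P\left(\sqrt{T\log n/n}+T\log n/n\right)=o_P(1).$$

Also $E\psi_T(Y)^2=\sigma^{-2}\int g_T(y)^2f_Y(y/T)\,dy\to1$. This proves (2.4).

For $1\le T\le T'$, (3.2) gives

$$|\operatorname{cov}(\psi_T(Y),\psi_{T'}(Y))|\le2\|f_Y\|_\infty\|\psi_T\|_\infty\|\psi_{T'}\|_1\le C\sqrt{T/T'},$$

which is i). When $\log(T'/T)\to s$, the covariance tends to

$$r(s)=e^{s/2}\|g\|_2^{-2}\int g(y)g(e^sy)\,dy.$$

This is a continuous correlation function obeying the same exponential bound. The Fourier transform of $g$ has constant argument on the positive axis, so $r\ge0$ by Parseval's identity. Thus ii) holds.

Finally, differentiating the Fourier transform of $\psi_T$ in $u$ gives $\|\partial_u\psi_T\|_2\le C$, because $k'$ is bounded. So $E(G_n(u)-G_n(v))^2\le C(u-v)^2$. Kolmogorov's criterion gives continuous paths and iii). ∎

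**Proof of Lemma 2.2:**

Both $E|\xi_n(t)-\xi_n(s)|^2$ and $E|\zeta(t)-\zeta(s)|^2$ are at most

$$E|e^{i(t-s)Y}-1|^2\le C|t-s|^\delta.$$

Take a grid of mesh $n^{-\theta}$ in the range of integration. It has $N\le n^{2\theta}$ points for large $n$. Replacing each process by its value at the nearest grid point costs $O_P(n^{-c})$ in $L^2$. It remains to couple the two vectors of grid values in $\mathbb R^{2N}$.

Yurinskii's theorem (Pollard (2002), Chapter 10) states the following. A sum of independent centered vectors $w_j\in\mathbb R^d$ can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $3\lambda$ with probability at most $C\varrho(1+|\log\varrho|/d)$. Here $\varrho=d\lambda^{-3}\sum E|w_j|^3$.

For the grid values of $\xi_n$ and $\lambda=n^{-\theta}$, we have $\varrho\le CN^{5/2}n^{3\theta-1/2}$. This tends to $0$ if $\theta<1/16$.

Next,

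$$E\xi_n(t)\overline{\xi_n(s)}=\phi_Y(t-s)-\phi_Y(t)\overline{\phi_Y(s)},\qquad E\xi_n(t)\xi_n(s)=\phi_Y(t+s)-\phi_Y(t)\phi_Y(s).$$

By Assumption B, the entries of the covariance matrices $\Sigma$ and $\Sigma'$ of the two vectors differ by $O(n^{-c_0})$, where $c_0>0$ does not depend on $\theta$. Centered Gaussian vectors with these covariances can be coupled with mean squared distance

$$\|\Sigma^{1/2}-\Sigma'^{1/2}\|_{HS}^2\le\|\Sigma-\Sigma'\|_{\rm trace}\le CN^2n^{-c_0},$$

where the first inequality is that of Powers and Størmer (1970). Choose $\theta<\min(1/16,c_0/4)$ and combine the two couplings. Then generate the rest of $\zeta$ from its conditional law given the grid values. ∎

The following lemma is needed for Theorems 2.2 and 2.3. From now on, $w=w_T=\beta T^{\beta-1}/\gamma$.

**Lemma 3.1:** Let $\beta>1$, let $T_n'\to\infty$ be nonrandom, and fix $M,c>0$. Then

$$\sup_{|T-T_n'|\le M}\int_{-\infty}^Twe^{-cw(T-t)}|\zeta(t)-\zeta(T)|^2dt\xrightarrow{P}0.$$

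**Proof of Lemma 3.1:**

Here $w\to\infty$. The part with $T-t\le w^{-1/2}$ tends to $0$ by stationarity and continuity of the paths. On the remaining part, the weight is at most $o(1)e^{-|t-T_n'|}$, uniformly in $T$. Both $\int e^{-|t-T_n'|}|\zeta(t)|^2dt$ and $\sup_{|T-T_n'|\le M}|\zeta(T)|$ are $O_P(1)$, so this part also tends to $0$. ∎

**Proof of Theorem 2.2:**

We again use Lemma 2.1. All estimates are uniform over $T=1/h$ with $h\in H_n$. Let $t_n$ be half the smallest such $T$, so that $t_n\asymp T\asymp(\log n)^{1/\beta}$.

*Step 1: the weights.* As in van Es and Uh (2005), we expand at the upper endpoint of the integral. We have

$$Z_j(h)=\operatorname{Re}\int_0^Tq_T(t)e^{itY_j}dt,\qquad q_T(t)=\frac{(-it)^lk(t/T)}{\pi\phi_\varepsilon(t)}.$$

Put

$$D_T=\frac{\kappa_1\Gamma(\alpha+1)}{\pi|c_\varepsilon|}\,T^{l-\beta_0}(wT)^{-\alpha}w^{-1}e^{T^\beta/\gamma},\qquad p_T=\frac{q_T}{D_T}1_{[t_n,T]}. \tag{3.3}$$

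On $[0,t_n]$ we have $|q_T|/D_T\le Cn^{-c}$. On $[t_n,T]$ we have $k(t/T)\le C(1-t/T)^\alpha$ and $T^\beta-t^\beta\ge cw(T-t)$. Hence

$$|p_T(t)|\le Cwe^{-cw(T-t)},\qquad w^{-1}p_T(T-a/w)\longrightarrow\omega\rho(a), \tag{3.4}$$

where the convergence is locally uniform in $a$. Here $\rho(a)=a_+^\alpha e^{-a}/\Gamma(\alpha+1)$, and $\omega=(-i)^l|c_\varepsilon|/c_\varepsilon$ has modulus one.

*Step 2: numerator and denominator.* Use Lemma 2.2 on an interval containing all the $[t_n,T]$. Since $E|\xi_n(t)|^2\le1$, we get

$$\frac{\sqrt n\,(\hat f_h^{(l)}(0)-f_h^{(l)}(0))}{D_T}=\operatorname{Re}\int_0^T\frac{q_T}{D_T}\,\xi_n=\operatorname{Re}\int p_T\zeta+O_P(n^{-c}). \tag{3.5}$$

The Gaussian term has covariance

$$\Sigma(T,T')=\frac12\operatorname{Re}\iint p_T(t)\overline{p_{T'}(t')}\,\phi_Y(t-t')\,dt\,dt'.$$

Up to an error $O(n^{-c})$, the ratio $s_n^2(h)/D_T^2$ equals

$$\frac12\operatorname{Re}\iint p_T(t)\left\{\overline{p_T(t')}\,\hat\phi_n(t-t')+p_T(t')\,\hat\phi_n(t+t')\right\}dt\,dt'.$$

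Replacing $\hat\phi_n$ by $\phi_Y$ costs at most $Cwn^{-1/2}\int_{-2T}^{2T}|\xi_n|=O_P(n^{-c})$. Also $\phi_Y(t+t')=O(n^{-c})$. Therefore

$$s_n^2(h)/D_T^2=\Sigma(T,T)+O_P(n^{-c}). \tag{3.6}$$

*Step 3: the covariance.* Let $u=T^b$ and $v=T'^b$. On the range of integration,

$$w(T-t)\ge c(T^b-t^b),\qquad|\phi_Y(t-t')|\le Ce^{-c|t-t'|^b},\qquad|t-t'|^b\ge|t^b-t'^b|.$$

Bound the integrand of $\Sigma(T,T')$ using these inequalities and (3.4), and split each of the three exponentials into two equal factors. By the triangle inequality, one set of factors has product at most $e^{-c|u-v|}$. What remains has integral $O(\min(1,w))$. Thus

$$|\Sigma(T,T')|\le CT^{b-1}e^{-c|u-v|}. \tag{3.7}$$

If $u-v\to s$, then (3.4) and dominated convergence show that $(TT')^{(1-b)/2}\Sigma(T,T')$ tends to

$$r_0(s)=\begin{cases}\frac12\operatorname{Re}\phi_Y(s),&\beta>1,\\[3pt] \frac12\iint\rho(a)\rho(a')\operatorname{Re}\phi_Y(s-\gamma(a-a'))\,da\,da',&\beta=1,\\[3pt] \pi\beta\gamma^{-1}f_Y(0)\int\rho(a)\rho(a-s/\gamma)\,da,&\beta<1.\end{cases}$$

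For the last line, substitute $t=T-a/w$ and $t'=t-y$. Then use $w\to0$, $w(T-T')\to s/\gamma$ and $\int\phi_Y=2\pi f_Y(0)$.

In each case $r_0$ is a continuous integrable covariance function, and its integral is a positive multiple of $f_Y(0)$. In particular $r_0(0)>0$. Define

$$G_n(u)=r_0(0)^{-1/2}\,T^{(1-b)/2}\operatorname{Re}\int p_T\zeta.$$

This process has continuous paths. By (3.5)–(3.7) and the limit just found, it satisfies (2.4), i) and ii), with $r=r_0/r_0(0)$.

*Step 4: oscillations.* Let $\beta\le1$. Then $du/dT=\gamma w$ and $D_T'/D_T=O(w)$. Since $|k'(1-s)|\le Cs^{\alpha-1}$ and $\alpha\ge1$, the derivative $\partial_up_T$ also obeys the bound in (3.4). Hence $\|\partial_u(T^{(1-b)/2}p_T)\|_2\le C$.

For $p\in L^1\cap L^2$, Parseval's identity gives $E|\int p\zeta|^2\le2\pi\|f_Y\|_\infty\|p\|_2^2$. So $E(G_n(u)-G_n(v))^2\le C(u-v)^2$, and iii) follows as before.

Let $\beta>1$, so that $u=T$. By (3.4) and Lemma 3.1,

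$$G_n(T)=\sqrt2\operatorname{Re}(\omega\zeta(T))+o_P(1), \tag{3.8}$$

uniformly on any nonrandom intervals of bounded length in $I_n$. Stationarity and continuity of $\zeta$ now give iii). ∎

**Proof of Corollary 2.1:**

Apply Theorem 2.2 with $L_n=0$ and $R_n\asymp\vartheta_n(\log n)^{b/\beta}$. This gives the first assertion.

Suppose $R_n\to\infty$, and fix $N$. By i) and ii), the values of $G_n$ at $N$ points spread evenly over $J_n$ tend in law to $N$ independent standard normal variables. Since $N$ is arbitrary, $\max_{J_n}S_n\to\infty$ and $\min_{J_n}S_n\to-\infty$ in probability. By (3.6), $S_n$ is continuous on $J_n$ with probability tending to one.

Given a law with quantile function $q$, let $\hat h$ be the smallest solution in $H_n$ of $S_n(h)=q(F_Y(Y_1))$, or $h_n$ if there is none. A solution exists with probability tending to one, and the right side has the given law. ∎

**Proof of Corollary 2.2:**

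Here $R_n\asymp(\log n)^{b/\beta}$, so $\log(1+R_n)\asymp\log\log n$. Since $L_n=o(u_n)$, we have $h^*/\hat h\to1$, and Theorem 2.2 applies. ∎

**Proof of Corollary 2.3:**

By (3.3), (3.6) and $a>1$, we have $\sup_{H_n}\sqrt n/s_n(h)=O_P(n^{-c})$. Also $|f_h^{(l)}(0)|\le T^{l+1}$. So (2.4) is unaffected if the centering in (1.3) is replaced by $f_X^{(l)}(0)$ or by $0$. With centering $0$, the rule constructed in the proof of Lemma 2.1 does not involve $f_X$. ∎

For Theorem 2.3 we need to know that $|\zeta|$ crosses the level $1$ when it first reaches it.

**Lemma 3.2:** Almost surely, $\tau$ is finite and equals $\tau'=\inf\{s\ge0:|\zeta(s)|<1\}$.

**Proof of Lemma 3.2:**

The process $\zeta$ has an absolutely continuous spectrum, so it is ergodic. Since $P(|\zeta(0)|<1)>0$, we get $\tau\le\tau'<\infty$ almost surely.

If $\tau<\tau'$, then $\min_I|\zeta|=1$ for arbitrarily short intervals $I$ with rational endpoints. Fix an interval $I$, with midpoint $s_0$, on which $|\phi_Y(s-s_0)|\ge1/2$. It suffices to show that $P(\min_I|\zeta|=1)=0$.

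Write $\zeta(s)=\zeta^\circ(s)+\phi_Y(s-s_0)\zeta(s_0)$, where $\zeta^\circ$ is independent of $\zeta(s_0)$. Given $\zeta^\circ$, the function

$$F(z)=\min_{s\in I}|\zeta^\circ(s)+\phi_Y(s-s_0)z|$$

is Lipschitz on $\mathbb C$. At each point of $\{F=1\}$, it decreases at rate at least $1/2$ in some direction. But the gradient of a Lipschitz function exists and vanishes almost everywhere on a level set. Hence $\{F=1\}$ has area zero. Since $\zeta(s_0)$ has a density, the lemma follows. ∎

**Proof of Theorem 2.3:**

*Step 1: the derivative of the criterion.* By Parseval's identity,

$$CV(1/T)=\frac1\pi\int_0^T\left\{k(t/T)^2|\hat\phi_n(t)|^2-2k(t/T)\frac{n|\hat\phi_n(t)|^2-1}{n-1}\right\}\frac{dt}{|\phi_\varepsilon(t)|^2}.$$

For $0\le t\le T$, put $\dot k_T(t)=-tT^{-2}k'(t/T)\ge0$, and define

$$\Lambda(T)=\int_0^T\frac{\dot k_T}{|\phi_\varepsilon|^2},\qquad\nu_T=\frac{\dot k_T}{\Lambda(T)|\phi_\varepsilon|^2},\qquad\lambda_T(t)=1-\Big(1-\frac1n\Big)k(t/T).$$

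Then $\nu_T$ is a probability density on $[0,T]$. Since $k(1)=0$, differentiation gives the exact formula

$$\frac d{dT}CV(1/T)=\frac{2\Lambda(T)}{\pi(n-1)}\,(1-Q(T)),\qquad Q(T)=n\int_0^T\nu_T\lambda_T|\hat\phi_n|^2. \tag{3.9}$$

The function $Q$ is continuous. The estimates that gave (3.4) show, for large $T$, that

$$\Lambda(T)\asymp T^{-\alpha\beta-2\beta_0}e^{2T^\beta/\gamma},\qquad\nu_T(t)\le Cwe^{-cw(T-t)}\quad(0\le t\le T). \tag{3.10}$$

*Step 2: there is no early minimum.* Choose $t_0>0$ with $|\phi_Y|\ge3/4$ on $[0,t_0]$. With probability tending to one, $|\hat\phi_n|\ge1/2$ there. On this event, for every $T>0$,

$$\frac{\Lambda(T)Q(T)}n\ge\frac14\int_0^{\min(1,t_0/T)}s|k'(s)|(1-k(s))\,ds\ge c(1+T)^{-2m-1}.$$

Also $\Lambda(T)\le C(1+T)^Ce^{2T^\beta/\gamma}$ for all $T>0$, and $e^{2T_n^\beta/\gamma}=n$. Since $\beta>1$, it follows that for each $\eta>0$,

$$\inf_{0<T\le T_n-\eta}Q(T)\xrightarrow{P}\infty. \tag{3.11}$$

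*Step 3: the critical window.* Use the coupling in the proof of Theorem 2.2 for the range $T_n/2\le T\le2T_n$. Fix $M$. The estimates in this step are uniform over $|T-T_n|\le M$. Insert $\sqrt n\hat\phi_n=\sqrt n\phi_Y+\xi_n$ in $Q$, and expand the square.

The nonrandom term is

$$B(T)=\frac n{\Lambda(T)}\int_0^T\dot k_T\lambda_T|\phi_X|^2\asymp\frac{nT^{-2m-1}}{\Lambda(T)}. \tag{3.12}$$

The lower bound is obtained as in Step 2. The upper bound follows from Assumption C, from $\int\dot k_T\le1$, and from

$$\dot k_T(t)(1-k(t/T))\le Ct^{2m}T^{-2m-1}.$$

The same bounds show that $[T-1,T]$ contributes only $o(B(T))$ to (3.12).

For the term that is quadratic in $\xi_n$, (3.10) gives

$$\int_0^{T-1}\nu_T\lambda_T|\xi_n|^2=O_P(Twe^{-cw})=o_P(1).$$

On $[T-1,T]$, we have $\lambda_T\to1$ uniformly, and the mass of $\nu_T$ tends to $1$. So Lemmas 2.2 and 3.1 give

$$\int_{T-1}^T\nu_T\lambda_T|\xi_n|^2=|\zeta(T)|^2+o_P(1).$$

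Apply the Cauchy–Schwarz inequality separately on $[0,T-1]$ and on $[T-1,T]$. It shows that the cross term is $o_P(1)\sqrt{B(T)}$. Altogether,

$$Q(T)=(1+o_P(1))B(T)+|\zeta(T)|^2+o_P(1). \tag{3.13}$$

By (3.10) and (3.12), $B(T)\to0$ uniformly on $[T_n+\eta,T_n+M]$ for each $\eta>0$.

*Step 4: the selected bandwidth.* Let $\zeta_n(s)=\zeta(T_n+s)$, which has the law of $\zeta$. Define $\tau_n$ from $\zeta_n$ as $\tau$ is defined from $\zeta$. Fix $\eta>0$. By continuity and Lemma 3.2, we can take $M$ large and $\eta'\in(0,\eta)$ small so that the following statements hold with probability as close to one as we wish:

a) $\tau_n+\eta\le M$;

b) $|\zeta_n(s)|^2\ge1+\eta'$ for all $s$ with $-\eta'\le s\le\tau_n-\eta$ (an empty condition if $\tau_n=0$);

c) $|\zeta_n(s)|^2\le1-\eta'$ for some $s\in[\tau_n+\eta',\tau_n+\eta]$.

Outside a further event of vanishing probability, (3.11) and (3.13) then give $Q>1$ on $(0,T_n+\tau_n-\eta]$. They also give $Q(T_n+s)<1$ at the point $s$ in c).

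By (3.9), the function $T\mapsto CV(1/T)$ has no local minimizer up to $T_n+\tau_n-\eta$, and has one before $T_n+\tau_n+\eta$. Hence $\hat T=1/\hat h_{CV}$ satisfies

$$\hat T-T_n-\tau_n\xrightarrow{P}0,\qquad P(Q(\hat T)=1)\to1. \tag{3.14}$$

By (2.4), (3.8) and continuity,

$$S_n(\hat h_{CV})=\sqrt2\operatorname{Re}(\omega\zeta_n(\tau_n))+o_P(1).$$

Now $|\zeta(\tau)|^2=\min(\mathcal E,1)$. Multiplying $\zeta$ by a constant of modulus one preserves its law and leaves $\tau$ and $\mathcal E$ unchanged. So the argument of $\omega\zeta(\tau)$ is uniform and independent of $(\tau,\mathcal E)$. This proves (2.5). ∎

**Proof of Corollary 2.4:**

By Assumption C and dominated convergence,

$$h^{-m}(f_h(0)-f_X(0))\longrightarrow-\kappa_0(-1)^{m/2}f_X^{(m)}(0)\ne0\qquad(h\to0). \tag{3.15}$$

By (3.6), $s_n^2(\hat h_{CV})=D_{\hat T}^2(1/2+o_P(1))$.

On $\{\tau_n>0\}$, (3.3) and (3.14) give $s_n(\hat h_{CV})/\sqrt n\to\infty$ in probability. The length of $\mathcal I_n$ therefore diverges, and the bias is negligible. This event contributes $e^{-1}P(\sqrt2|\cos\Theta|\le z)$ to the limiting coverage, which is the stated value.

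On $\{\tau_n=0\}$, (3.13) and (3.14) give $B(\hat T)=1-|\zeta_n(0)|^2+o_P(1)$, so $1/B(\hat T)=O_P(1)$. By (3.12), $\Lambda(\hat T)/n=O_P(T_n^{-2m-1})$. By (3.3) and (3.10),

$$D_T^2/\Lambda(T)\asymp T^{2-2\beta-\alpha\beta}\to0.$$

Hence the length of $\mathcal I_n$ and the error $\hat f_h(0)-f_h(0)$ at $h=\hat h_{CV}$ are both $o_P(T_n^{-m})$. By (3.15), the bias has exact order $T_n^{-m}$. So this event contributes nothing to the limiting coverage. Both assertions follow. ∎
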